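# Steers Are Reweighted Priors: A Short Proof of the LM-Steer Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models (LMs) can be steered toward a style by a linear map on their output word embeddings. Han et al. (2024) explain this with a theorem about hidden Markov models, which they prove by commuting a helper matrix through a product of transition and emission matrices. In this work, we give a short proof that needs no commutation relations. Because transition probabilities are nonnegative, each condition occupies its own closed block of states. Changing the condition only reweights these blocks, and the steering matrix can be read off from the law of total probability. The proof uses one of the three original assumptions on state representations. It also shows that the steer can be chosen as the identity plus one rank-one term per condition.

## 1 Introduction

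A language model scores a word $o$ by the inner product $\mathbf c^\top\mathbf e_o$ of a context vector and an **output word embedding**. LM-Steer (Han et al., 2024) controls generation by applying one matrix to all of these embeddings. Its main theorem concerns text produced by a hidden Markov model (HMM) whose states have semantic coordinates and condition coordinates. The theorem says that a change in the condition coordinates of the initial distribution is reproduced exactly by replacing $\mathbf e_o$ with $W\mathbf e_o$.

The original proof begins with a proposition, stated without proof, that puts the LM in a normal form. It builds $W$ from pseudo-inverses, establishes three commutation lemmas, and uses them to move a matrix from the last time step back to the first.

We start instead from the fact that $T(s,s')\ge 0$. It turns a third moment that is assumed to vanish into a sum of nonnegative terms, so each term vanishes. The rest is a calculation with a mixture distribution. The resulting proof is **elementary**: it has one short lemma and never expands the likelihood into a product of matrices. It is **more general**, since the normalization and orthogonality assumptions are dropped. It is also **self-contained**: it works directly from the full-rank hypothesis, without the normal form.

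## 2 Related Work

**Control of Language Models.** The theorem and its model are due to Han et al. (2024, Theorem 2), as is the idea of scaling each condition by the ratio of its new and old initial coordinates. Zhai et al. (2023) adopt the same formulation for multimodal models. Taimeskhanov and Garreau (2026) analyze a different intervention, additive activation steering. We know of no earlier simplification of the original proof. What we add is the positivity argument and the construction of $W$ that it allows.

**Reading Hidden States from Predictions.** Wei et al. (2021) recover an HMM posterior from word probabilities by inverting the emission matrix. Our vector $\mathbf u_k$ uses their device. Our vector $\mathbf v_k$ is in the spirit of spectral learning, which expresses hidden quantities through statistics of the first few words (Hsu et al., 2012). We verify both formulas directly.

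**Prior Shift.** Reweighting posteriors by ratios of priors is a standard way to adapt a classifier (Saerens et al., 2002), and Xie et al. (2022) model text as a mixture of HMMs. In those works the mixture is part of the model. Here we derive it from the assumptions.

## 3 Positivity: Revealing Hidden Blocks in the State Space

We first give the result informally. Appendix A contains the precise statement and Appendix B the complete proof.

**Theorem 1.** *(Informal) In the model of Han et al., a change of condition is a change of mixture weights, and a linear map on the word embeddings carries it out.*

The key fact is that a state with a nonzero $k$-th condition coordinate has no other nonzero coordinate. Such states form a block that the chain cannot enter or leave, and they share one word distribution $q_k$. Changing the condition multiplies the prior weight of this block by a factor $1+\lambda_k$. After a prefix $h$, the new probability of the word $o$ is therefore proportional to

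$$
P(o\mid h)+\sum_k\lambda_k\,P(\text{block }k\mid h)\,q_k(o).
$$

Each correction is a function of the prefix times a function of the word. Writing these as $\mathbf c(h)^\top\mathbf u_k$ and $\mathbf v_k^\top\mathbf e_o$ gives the steer

$$
W=I+\sum_k\lambda_k\mathbf u_k\mathbf v_k^\top. \tag{1}
$$

## 4 Steering with the Explicit Matrix

### 4.1 Continuous and Compositional Control

The vectors $\mathbf u_k,\mathbf v_k$ do not depend on the target, and $\lambda_k$ is linear in the change of condition. Suppose (1) gives $W_1,W_2$ for steering the initial distribution $\pi$ to $\pi_1,\pi_2$. Then $I+\epsilon_1(W_1-I)+\epsilon_2(W_2-I)$ steers it exactly to $\pi+\epsilon_1(\pi_1-\pi)+\epsilon_2(\pi_2-\pi)$, whenever this vector is nonnegative.

### 4.2 Efficiency

The rank of $W-I$ is at most the number of condition coordinates. For a single condition, a rank-one update suffices.

## 5 Conclusions

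The LM-Steer theorem follows from a sign argument and the law of total probability. The sign argument separates the conditions into closed blocks, and the steer adjusts the weights of those blocks.

## Limitations

Like the original theorem, ours treats word scores as linear in the embeddings and normalizes the steered scores by their sum. It does not address softmax outputs. The proof also shows that the model is restrictive: no state carries both semantic and condition information, and words within a condition block are independent and identically distributed.

## Appendix A: Formal Statement of Theorem 1

**Hidden Markov Models.** Let $\mathcal S$ be a set of $n$ states and $\mathcal O$ a finite vocabulary. The first state $s_1$ is drawn from $\pi$. Each state $s_t$ emits a word $o_t\sim B(s_t,\cdot)$ and independently moves to $s_{t+1}\sim T(s_t,\cdot)$.

States and words have representations $\phi_s,\psi_o\in\mathbb R^d$, which form the columns of $\Phi$ and $\Psi$. The first $d_s$ coordinates are *semantic*, and those in $K=\{d_s+1,\dots,d\}$ are *conditions*. For some matrix $A'$ and vector $\phi_\pi$, the probabilities are

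$$
\begin{aligned}
T(s,s')&=\phi_{s,\mathrm{sem}}^\top A'\phi_{s',\mathrm{sem}}+\sum_{k\in K}\phi_{s,k}\phi_{s',k},\\
B(s,o)&=\phi_s^\top\psi_o,\qquad \pi(s)=\phi_\pi^\top\phi_s .
\end{aligned}\tag{2}
$$

Write $P$ for the law of this process and $P(h)$ for the probability that the text begins with the possibly empty string $h$. Let $\mathbf p(o)$ be the column $B(\cdot,o)$. When $P(h)>0$, let $\mathbf b(h)\in\mathbb R^n$ be the conditional distribution, given $h$, of the state that emits the next word.

**Language Models.** An LM consists of context vectors $\mathbf c(h)$ and word embeddings $\mathbf e_o$ of a common dimension. The embeddings form the columns of $E$. The LM *simulates* $P$ if $\mathbf c(h)^\top\mathbf e_o=P(o\mid h)$ whenever $P(h)>0$. The LM *steered by* $W$ draws each word with probability proportional to $\mathbf c(h)^\top W\mathbf e_o$.

**Assumption 1.** *If $k\in K$ and the coordinates $i,j,k$ are not all equal, then $\sum_s\phi_{s,i}\phi_{s,j}\phi_{s,k}=0$.*

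This is part 3 of Assumption 1 in Han et al. Their parts 1 and 2 say that $\Phi\Phi^\top$ is a multiple of the identity, which we do not need.

At the start of their proof, Han et al. also impose a full-rank hypothesis, and they use it through the normal form of their Proposition 1. We allow either one as the premise.

**Assumption 2.** *At least one of the following holds.*

* *(a) Full rank: $\operatorname{rank}B=\operatorname{rank}\Phi$. This holds in particular if the $\mathbf p(o)$ span $\mathbb R^n$, or if the $\psi_o$ span $\mathbb R^d$.*
* *(b) Normal form: $\mathbf c(h)=R_1\mathbf b(h)$ and $\mathbf e_o=R_2\mathbf p(o)$ for fixed matrices with $R_1^\top R_2=I_n$.*

Case (b) covers every LM to which the original argument applies. Case (a) places no restriction on the LM. Appendix C shows that the theorem fails if Assumption 2 is omitted.

**Theorem 2.** *Let an LM simulate $P$, and let Assumptions 1 and 2 hold. Let $P'$ be the law of the same HMM started from a distribution $\pi'(s)=\phi_{\pi'}^\top\phi_s$. Suppose that $\phi_\pi$ and $\phi_{\pi'}$ have the same semantic part, and that $\phi_{\pi,k}\ne0$ for all $k\in K$. Then there is a matrix $W$ such that the LM steered by $W$ generates text with law $P'$.*

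## Appendix B: Proof of Theorem 2

We first show that a condition coordinate never shares a state with another coordinate.

**Lemma 3.** *If $k\in K$ and $i\neq k$, then $\phi_{s,k}\phi_{s,i}=0$ for every state $s$.*

*Proof.* We may assume that coordinate $k$ is not identically zero. Put $\tau=\sum_s\phi_{s,k}^3$. By Assumption 1, the vector $\sum_s\phi_{s,k}^2\phi_s$ has $\tau$ in coordinate $k$ and zeros elsewhere. Since $T(s,s')$ is linear in $\phi_s$,

$$
\sum_s\phi_{s,k}^2\,T(s,s')=\tau\phi_{s',k}\qquad\text{for all }s'.
$$

The left side is nonnegative, and its sum over $s'$ is positive. Hence $\tau\neq0$ and $\tau\phi_{s,k}\ge0$ for all $s$. Assumption 1 also gives $\sum_s(\tau\phi_{s,k})\,\phi_{s,i}^2=0$. All terms are nonnegative, so all are zero. $\square$

*Proof of Theorem 2.* For $k\in K$, let $S_k=\{s:\phi_{s,k}\neq0\}$, and discard any $k$ for which this set is empty. By the lemma, the sets $S_k$ are disjoint, and for $s\in S_k$ the formulas (2) become

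$$
T(s,s')=T(s',s)=\phi_{s,k}\phi_{s',k},\qquad B(s,o)=\phi_{s,k}\psi_{o,k},\qquad \pi(s)=\phi_{\pi,k}\phi_{s,k}.
$$

* By the first formula, the chain never enters or leaves $S_k$. Let $Z_k$ be the event that it runs in $S_k$.
* Summing the second over $o$ shows that $\phi_{s,k}$ is constant on $S_k$. So all states of $S_k$ have the same word distribution $q_k$.
* By the third, $P(Z_k)>0$, and $\pi'=(1+\lambda_k)\pi$ on $S_k$, where $\lambda_k=\phi_{\pi',k}/\phi_{\pi,k}-1$.

Outside these sets $\pi'=\pi$, because the semantic parts agree. Summing over the first state gives $P'(ho)=P(ho)+\sum_k\lambda_kP(h,Z_k)\,q_k(o)$. Thus, whenever $P(h)>0$,

$$
\frac{P'(ho)}{P(h)}=\mathbf c(h)^\top\mathbf e_o+\sum_k\lambda_k\,P(Z_k\mid h)\,q_k(o). \tag{3}
$$

We next give vectors satisfying

$$
\mathbf c(h)^\top\mathbf u_k=P(Z_k\mid h),\qquad \mathbf v_k^\top\mathbf e_o=q_k(o). \tag{4}
$$

In case (b), take $\mathbf u_k=R_2\mathbf 1_{S_k}$ and $\mathbf v_k=R_1\mathbf 1_{\{s\}}$ for any $s\in S_k$, where $\mathbf 1$ denotes an indicator vector. Then (4) follows from $R_1^\top R_2=I_n$.

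In case (a), $B=\Phi^\top\Psi$ has the same column space as $\Phi^\top$, whose $k$-th column is a nonzero multiple of $\mathbf 1_{S_k}$. Choose $g\in\mathbb R^{\mathcal O}$ with $Bg=\mathbf 1_{S_k}$, and take

$$
\mathbf u_k=\sum_{w\in\mathcal O}g_w\,\mathbf e_w,\qquad
\mathbf v_k=\frac1{P(Z_k)}\sum_{w\in\mathcal O}g_w\,P(w)\,\mathbf c(w).
$$

Then $\mathbf c(h)^\top\mathbf u_k=\mathbf b(h)^\top Bg=P(Z_k\mid h)$, and

$$
P(Z_k)\,\mathbf v_k^\top\mathbf e_o=\sum_wg_wP(wo)=\sum_{s,s'}\pi(s)\,(Bg)_s\,T(s,s')\,B(s',o)=P(Z_k)\,q_k(o).
$$

So (4) holds in both cases.

By (3) and (4), the matrix $W=I+\sum_k\lambda_k\mathbf u_k\mathbf v_k^\top$ satisfies

$$
\mathbf c(h)^\top W\mathbf e_o=\frac{P'(ho)}{P(h)}.
$$

If $P'(h)>0$, then $P(h)>0$, since $\pi'$ vanishes wherever $\pi$ does. Normalizing these scores over $o$ then gives $P'(o\mid h)$. By the chain rule, the steered LM generates text with law $P'$. $\square$

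## Appendix C: Validity of Assumptions

This appendix is not used in the proof. It shows that Assumption 2, which the original paper introduces only inside its proof, cannot simply be removed.

Take $n=d=3$, $d_s=1$, $\Phi=I_3$ and $A'=(1)$. Then $T=I_3$, and all three parts of the original Assumption 1 hold. Let $\mathcal O=\{x,y\}$ and

$$
\psi_x=(\tfrac12,1,0),\quad \psi_y=(\tfrac12,0,1),\quad
\phi_\pi=(\tfrac13,\tfrac13,\tfrac13),\quad \phi_{\pi'}=(\tfrac13,\tfrac12,\tfrac16).
$$

The LM with $\mathbf c(h)=(P(x\mid h),P(y\mid h),0)$, $\mathbf e_x=(1,0,0)$ and $\mathbf e_y=(0,1,0)$ simulates $P$.

Only the first state can produce $xy$, so $P(x\mid xy)=\tfrac12=P(x)$. The empty prefix and the prefix $xy$ therefore have the same context vector, and every steer gives them the same prediction. However, $P'(x)=\tfrac23$ and $P'(x\mid xy)=\tfrac12$. No matrix $W$ produces $P'$.

In this example, both $E$ and $B$ are $3\times2$ matrices with independent columns. The "full column-rank" hypothesis of Han et al. is therefore insufficient if it is read as independence of the vectors indexed by words. If it is read as independence of the states' emission distributions, as in Wei et al. (2021), it says that the $\mathbf p(o)$ span $\mathbb R^n$, which implies Assumption 2(a).
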